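\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[title]{appendix}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Eb}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Jc}{\mathcal J}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Imin}{\mathcal I_{\min}}
\newcommand{\cs}{c_\star}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Pen}{Pen}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\err}{err}

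\begin{document}

\title{\Large\bf A Sharp Threshold for the Existence and Consistency of Group Fused Estimators of Precision Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A piecewise constant sparse precision matrix is commonly estimated by adding a LASSO penalty of weight $\alpha$ and a Group Fused LASSO penalty of weight $\beta$ to the Gaussian or the D-trace loss. We show that in high dimension $p$ both estimators have a sharp phase transition in the ratio $\alpha\beta/p$. Its location is set by a universal constant $\cs\in[0.31,0.5]$, the root mean square distance from Brownian motion to the $1$-Lipschitz functions. For standardized Gaussian variables and a sparse, slowly varying precision matrix, the likelihood estimator is consistent if and only if $\lim\alpha\beta/p\ge\cs$, whatever the correlations. The D-trace problem is unbounded from below when $\alpha\beta/p$ stays below $\cs\nu$. Just above this value it has solutions, and all of them are consistent. The factor $\nu$ is explicit when the marginal and the conditional variances are each constant across variables, and lies between two explicit bounds otherwise. The boundary of solvability can be computed from the data, so it provides a rule for choosing $\beta$. With this rule, the number and the dates of network-wide changes are consistently estimated for $p$ up to nearly the square of the sample size.
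\end{abstract}

\section{Introduction}

A standard way of finding change points in a dependence structure is to fit one precision matrix per date and to penalize both its entries and its successive differences. With the Gaussian likelihood this gives the Group Fused Graphical LASSO (GFGL) and its variants \cite{GN,GR,Hallac}. Lin, Poignard, Pong and Takeda \cite{LPPT} used the D-trace loss of \cite{ZZ} instead, obtaining the Group Fused D-trace LASSO (GFDtL). They observed that their criterion can be unbounded from below, and that this obstructs the choice of the tuning parameters $\lambda_1,\lambda_2$.

Which tuning parameters give a solution was left open. The sufficient condition in \cite{LPPT} requires a nonsingular sample covariance matrix, and its proof takes $\lambda_2\ge1$. The consistency theorem there requires $\lambda_2\to0$ and $p^3\log(pT)=o(T)$, where $T$ is the sample size, and it assumes that the number of change points has been estimated correctly. The two results thus concern different tuning parameters, and neither applies when $p>T$.

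This paper locates the boundary of solvability and shows that it is also the boundary of consistency. Put $\alpha=\lambda_1T$ and $\beta=\lambda_2T$. In high dimension, the boundary is the hyperbola
\[
\alpha\beta=\cs\,\nu\,p,
\]
where $\cs$ is the Brownian constant \eqref{cstar} and $\nu$ is the variance of an entry of the score. Below it the GFDtL does not exist. Any fixed factor above it, the GFDtL is consistent. The directions along which the D-trace criterion diverges also govern the GFGL, which always has a solution. For standardized variables that solution is consistent if and only if $\lim\alpha\beta/p\ge\cs$, and otherwise it is inflated by a factor of at least $(\cs p/\alpha\beta)^{1/2}$.

The origin of $\cs$ is as follows. Each of the $p^2$ entries of the score, summed over time, is a random walk. The LASSO can absorb a path of slope at most $\alpha$. The remainder has size $\cs\nu/\alpha$ per entry and must be absorbed by the fusion penalty, in Frobenius norm. This explains the sufficiency of the condition. The main difficulty is necessity. When the noise cannot be absorbed, we convert the entrywise optimizers into \emph{positive semi-definite} matrices $D_t$ that satisfy $D_tX_t=0$ \emph{exactly}, with no loss in the constant.

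Unboundedness of penalized D-trace and score matching losses for a single sample was noted in \cite{YDS}. The authors of \cite{BDSS} characterized a data-dependent critical penalty for density ratio estimators. Sharp transitions for existence are known for unpenalized regression \cite{CS,KB}. For the GFGL, \cite{GR} gave sufficient conditions for consistency. We know of no earlier sharp threshold for either fused estimator. Change points in precision matrices can also be located by other procedures \cite{BS,Kaul,LWR}, with finer guarantees than our Corollary~\ref{cor}; our subject is the two convex programs themselves. In the proofs, the separation of a kernel matrix into a linear part and a spectrally small remainder follows an idea of \cite{CheS}. Constants akin to $\cs$ arise for taut strings \cite{LS}.

Section~\ref{sec:frame} defines the estimators and Section~\ref{sec:asym} states the two main theorems. Section~\ref{sec:exist} gives finite-sample bounds, including the order $p^{3/2}$ of the critical penalty in the setting of \cite{LPPT}. Section~\ref{sec:tune} treats tuning and the recovery of the change points. The Appendices contain the proofs.

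\textbf{\textit{Notation:}} The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_s$ and $\|\cdot\|_*$, and $\|\cdot\|$ is the Euclidean norm. We write $\langle A,B\rangle=\tr(A^\top B)$ and $\Sym(A)=(A+A^\top)/2$. A \emph{path} $\Theta=(\Theta_t)$ is a finite sequence of symmetric $p\times p$ matrices, and
\[
\Tr(\Theta)=\sum_t\tr\Theta_t,\qquad \|\Theta\|_{1,\mathrm{off}}=\sum_t\sum_{u\ne v}|\Theta_{uv,t}|,\qquad \TV(\Theta)=\sum_t\|\Theta_{t+1}-\Theta_t\|_F .
\]
Limits are taken as $T\to\infty$, and ``w.h.p.'' means with probability tending to one. The positive constants $c,C$ do not depend on $T$ or $p$.

\section{Framework}\label{sec:frame}

We observe centered vectors $X_1,\dots,X_T\in\mathbb R^p$ with covariance matrices $\Sigma_t$ and precision matrices $\Theta^*_t=\Sigma_t^{-1}$. The change points $T^*_1<\dots<T^*_{m^*}$ are the dates at which $\Theta^*_t\ne\Theta^*_{t-1}$, and $\Imin$ is the length of the shortest regime. Let $\Pen(\Theta)=\alpha\|\Theta\|_{1,\mathrm{off}}+\beta\TV(\Theta)$. The GFDtL $\widehat\Theta$ of \cite{LPPT} and the GFGL $\widetilde\Theta$, in the form studied in \cite{GR}, minimize respectively
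\begin{align}
F_D(\Theta)&=\sum_{t=1}^T\Big[\tfrac12\|\Theta_tX_t\|^2-\tr\Theta_t\Big]+\Pen(\Theta)&&\text{over }\Theta_t\succeq0,\label{FD}\\
F_G(\Theta)&=\sum_{t=1}^T\Big[X_t^\top\Theta_tX_t-\log\det\Theta_t\Big]+\Pen(\Theta)&&\text{over }\Theta_t\succ0.\label{FG}
\end{align}
Almost surely, the positively homogeneous part of $F_G$ is positive on every nonzero positive semi-definite path when $\alpha,\beta>0$. Hence $\widetilde\Theta$ exists, and it is unique by strict convexity. For \eqref{FD}, define the cone $\Kc=\{D:\ D_t\succeq0,\ D_tX_t=0\text{ for all }t\}$ and the \emph{critical penalty}
\begin{equation}\label{betac}
\beta_c(\alpha)=\sup\big\{\Tr(D)-\alpha\|D\|_{1,\mathrm{off}}:\ D\in\Kc,\ \TV(D)\le1\big\}\in[0,\infty].
\end{equation}
This is the value of a convex conic program. By Proposition~\ref{prop}, it separates the unbounded problems from the solvable ones.

We measure accuracy by
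\[
\err(\Theta)=\frac1{Tp}\sum_{t=1}^T\|\Theta_t-\Theta^*_t\|_* ,
\]
and call an estimator \emph{consistent} if its error tends to zero in probability. This is a relative error, as $\|\Theta^*_t\|_*$ will be of order $p$. Finally, for a standard Brownian motion $B$, let
\begin{equation}\label{cstar}
\cs^2=\lim_{L\to\infty}\frac1L\,\Eb\min_{f\ 1\text{-Lipschitz}}\int_0^L(B_x-f(x))^2\,dx .
\end{equation}
Lemma~\ref{lem:const} shows that the limit exists and that $\sqrt{\pi/32}\le\cs\le1/2$.

\section{Asymptotic Properties}\label{sec:asym}

The dimension, the true path and the tuning parameters may depend on $T$. Put $\ell=\log(pT)$.

\begin{assumption}\label{as1}
The vectors $X_t\sim\mathcal N(0,\Sigma_t)$ are independent, and $\underline\mu I_p\preceq\Sigma_t\preceq\overline\mu I_p$ for fixed $0<\underline\mu\le\overline\mu<\infty$.
\end{assumption}

\begin{assumption}\label{as2}
$\alpha^2\ell\to0$, $\ \alpha^2T/\ell\to\infty$ and $\alpha^2p/\ell^2\to\infty$.
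\end{assumption}

The first two conditions in Assumption~\ref{as2} make the LASSO weight small, but larger than the usual noise level $\sqrt{\ell/T}$. The third defines the high-dimensional regime, and follows from the second when $p\ge T\ell$. The error bounds involve
\[
\Ec_T=\alpha d+\frac{\TV(\Theta^*)}{\alpha T}+\frac{\ell}{\alpha^2T},\qquad\text{where}\quad d=\max_t\frac1p\sum_{u,v}|\Theta^*_{uv,t}| .
\]
Sparsity enters only through $d$, and no irrepresentability condition is used. For the D-trace loss, set
\begin{gather*}
\nu_{uv,t}=\tfrac14\big(2+\Theta^*_{uu,t}\Sigma_{vv,t}+\Theta^*_{vv,t}\Sigma_{uu,t}\big),\\
\underline\nu=\max_t\frac1{p^2}\sum_{u,v}\nu_{uv,t},\qquad
\overline\nu=\Big(\frac1{p^2}\sum_{u,v}\max_t\nu_{uv,t}^2\Big)^{1/2}.
\end{gather*}
Then $1\le\underline\nu\le\overline\nu\le C$. If $\Sigma_t$ and $\Theta^*_t$ have constant diagonals at each date, then $\underline\nu=\overline\nu$.

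\begin{theorem}[D-trace loss]\label{thmD}
Let Assumptions \ref{as1} and \ref{as2} hold, and fix $\eps\in(0,1)$ and $K>0$.
\begin{enumerate}[(i)]
\item Suppose that $\alpha d\to0$, and that either $m^*=0$ or $\alpha\Imin/\sqrt p\to\infty$. Then w.h.p.\ $F_D$ is unbounded from below for every $\beta\le(1-\eps)\cs\underline\nu p/\alpha$.
\item W.h.p.\ $F_D$ has a minimizer for every $\beta\ge(1+\eps)\cs\overline\nu p/\alpha$.
\item Uniformly over $(1+\eps)\cs\overline\nu p/\alpha\le\beta\le Kp/\alpha$ and over all minimizers,
\[
\err(\widehat\Theta)=O_p\big(\sqrt{\Ec_T}+\sqrt\ell\,\Ec_T\big).
\]
\end{enumerate}
In particular, if $\overline\nu/\underline\nu\to1$ and the conditions of (i) hold, then $\alpha\beta_c(\alpha)/(\underline\nu p)\to\cs$ in probability.
\end{theorem}

\begin{remark}
Suppose that in regime $j$ we have $\Sigma_{uv}=a_j^{|u-v|}$, up to a permutation and sign changes of the variables that may depend on $j$. Then $\overline\nu/\underline\nu\to1$, and the boundary is $\lambda_1\lambda_2T^2=\cs p/(1-\max_ja_j^2)$. Note also that $\Kc$ is unchanged when each $X_t$ is multiplied by a nonzero scalar. The limit of $\beta_c$ therefore holds for elliptical data and under any common stochastic volatility.
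\end{remark}

For the likelihood, the threshold does not depend on the correlations.

\begin{theorem}[Gaussian loss]\label{thmG}
Let Assumptions \ref{as1} and \ref{as2} hold, let every $\Sigma_t$ have unit diagonal, and let $\alpha\beta/(\cs p)\to\gamma^2$ with $0<\gamma<\infty$.
\begin{enumerate}[(i)]
\item If $\gamma<1$, then
\[
\frac1{Tp}\sum_{t=1}^T\tr(\Sigma_t\widetilde\Theta_t\Sigma_t)\ge\frac1\gamma-o_p(1).
\]
The left side equals $1$ at the true path, so $\err(\widetilde\Theta)\ge(\gamma^{-1}-1)/\overline\mu^2-o_p(1)$.
\item If $\gamma\ge1$ and $\Ec_T\to0$, then $\widetilde\Theta$ is consistent. If moreover $\gamma>1$, then $\err(\widetilde\Theta)=O_p(\sqrt{\Ec_T})$.
\item If $\gamma<1$ and $\Sigma_t=I_p$ for all $t$, then $\gamma\widetilde\Theta$ is consistent. The factor in (i) is thus attained.
\end{enumerate}
\end{theorem}

\begin{remark}
For standardized variables, $\underline\nu=\max_t(1+\tr\Theta^*_t/p)/2$, and $\tr\Theta^*_t/p$ is the average variance inflation factor. Under the conditions of Theorem~\ref{thmD}-(i), the fusion weight that the D-trace estimator needs to exist is at least $\underline\nu$ times the weight that the likelihood estimator needs to be consistent.
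\end{remark}

\section{Existence of Solutions in Finite Samples}\label{sec:exist}

The first three statements below hold for every data set.

\begin{proposition}\label{prop}
Let $p\ge4$.
\begin{enumerate}[(i)]
\item If $\beta<\beta_c(\alpha)$, then $F_D$ is unbounded from below. For all $\alpha$ with at most one exception, $F_D$ has a minimizer whenever $\beta>\beta_c(\alpha)$.
\item If $\alpha\le1/2$, then $\beta_c(\alpha)\ge\frac p{16}\min(\sqrt p,1/\alpha)$.
\item For any $\alpha,\beta$, a minimizer with $\|\widehat\Theta\|_{1,\mathrm{off}}\ge2\Tr(\widehat\Theta)$ satisfies $\TV(\widehat\Theta)\le8\Tr(\widehat\Theta)/p$.
\item Under Assumption~\ref{as1} there is $C$ such that, if $T\ge Cp$, then with probability at least $1-Te^{-p}$ the criterion $F_D$ has a minimizer for all $\alpha\ge0$ and all $\beta\ge Cp^{3/2}$.
\end{enumerate}
\end{proposition}

The assumptions of \cite{LPPT} force $\alpha p\to0$. In that range, for independent Gaussian data with $Te^{-p}\to0$, points (ii) and (iv) show that the smallest admissible $\lambda_2$ has order $p^{3/2}/T$.

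Point (iii) limits what any tuning can achieve. A fitted path with bounded diagonal and substantial off-diagonal mass has total variation $O(T)$. It can therefore contain only $O(T/\sqrt p)$ jumps of Frobenius size $\sqrt p$, which is the size of a network-wide change.

\section{Selection of the Tuning Parameters}\label{sec:tune}

Theorem~\ref{thmD} suggests computing \eqref{betac} and setting $\widehat\beta=\kappa\,\beta_c(\alpha)$ for a fixed $\kappa>1$. This needs no pilot estimate and no validation sample. To extract the change points we apply a filter of the kind used in \cite{LSRT}. For a bandwidth $r$ and a level $\eta$, collect the dates $t\in\{r+1,\dots,T-r+1\}$ with
\[
\frac1{rp}\Big\|\sum_{s=t}^{t+r-1}\widehat\Theta_s-\sum_{s=t-r}^{t-1}\widehat\Theta_s\Big\|_*>\frac\eta2 .
\]
Split them into groups at the gaps longer than $2r$, and let $\widehat T_1<\dots<\widehat T_{\widehat m}$ consist of one date from each group.

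\begin{corollary}\label{cor}
Assume the conditions of Theorem~\ref{thmD}-(i), $\ell\,\Ec_T=O(1)$ and $\kappa>\limsup\overline\nu/\underline\nu$. Then w.h.p.\ the GFDtL with $\beta=\widehat\beta$ exists, and $\err(\widehat\Theta)=O_p(\sqrt{\Ec_T})$. Suppose also that every jump of $\Theta^*$ has nuclear norm at least $\eta p$, that $r\le\Imin/4$, and that $T\sqrt{\Ec_T}/(r\eta)\to0$. Then w.h.p.\ $\widehat m=m^*$ and $\max_j|\widehat T_j-T^*_j|<r$.
\end{corollary}

For example, let $d$, $T/\Imin$ and $1/\eta$ be bounded, and let $T\le p\le T^{2-\eps}$. The choice $\alpha=(p/T^2)^{1/4}$ meets the conditions and gives $\Ec_T=O(\alpha)$. The number of changes and their relative positions are then consistently estimated. In view of Proposition~\ref{prop}-(iii), the exponent $2$ is the limit for this estimator.

\section{Concluding Remarks}

In high dimension the two penalties cannot be chosen separately: their product must exceed a definite multiple of $p$. A violation makes the D-trace criterion diverge, and makes the likelihood return an inflated estimate.

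Some questions remain. We have no closed form for $\cs$. The exact D-trace constant is not determined when $\overline\nu/\underline\nu\not\to1$, or when $\alpha=O(p^{-1/2})$. We do not claim that the rates above the threshold are optimal, and our loss does not register changes confined to a few entries. Unlike \cite{LPPT}, the asymptotic results assume independent Gaussian observations.

\begin{appendices}

\section{Preliminary Results}

\subsection{Scalar Lemmas}

\begin{lemma}\label{lem:const}
The limit \eqref{cstar} exists, and $\pi/32\le\cs^2\le1/4$.
\end{lemma}

\begin{proof}
The expected minimum is nonnegative and superadditive in $L$, so the limit exists. Let $dz=dB-\mathrm{sgn}(z)\,dx$ with $z_0=0$. Then $B-z$ is $1$-Lipschitz. Moreover $\Eb z_x^2\le1/2$, since $|z|$ is a reflected Brownian motion with drift $-1$ and is stochastically dominated by its stationary exponential law of rate $2$. The same construction run backward from $L$ gives $z'$ with $B-z'$ also $1$-Lipschitz. For each $x$ the variables $z_x,z'_x$ are independent and centered, so their average has second moment at most $1/4$.

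Conversely, if $f$ is $1$-Lipschitz and $w(0)=w(L)=0$, then
\[
\tfrac12\int(B-f)^2\ge\int(B-f)\dot w-\tfrac12\int\dot w^2\ge\int B\dot w-\int|w|-\tfrac12\int\dot w^2 .
\]
Extend $B$ to $\mathbb R$ and take $w(x)=-(2m)^{-1}\int e^{-m|x-y|}dB_y$, multiplied by a smooth cutoff equal to one on $[1,L-1]$. The right side has expectation $L\big(\frac1{2m}-(2\pi m^3)^{-1/2}-\frac1{8m}\big)+o(L)$. For $m=8/\pi$ the bracket equals $\pi/64$.
\end{proof}

\begin{lemma}\label{lem:poly}
Let $(g_b)_{b\in\mathbb Z}$ be independent standard normal variables and let $\eps>0$. There are $\theta>0$, an integer $q$ and a polynomial $\phi$ such that $\phi_b=\phi(g_{b-q},\dots,g_{b+q})$ is centered, the numbers $a_i=\Eb[\phi_0g_i]$ lie in $[0,1]$, $a_0=1$, and
\begin{equation}\label{scalar}
\theta\,\Eb|\phi_0|+\frac{\cs}{\theta}\,\|\phi_1-\phi_0\|_{L^2}\le1+\eps .
\end{equation}
\end{lemma}

\begin{proof}
Let $w=w(g_1,\dots,g_n)$ maximize
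\[
\sum_{i=1}^n(w_ig_i-\theta|w_i|)-\frac12\sum_{i=0}^n(w_{i+1}-w_i)^2,\qquad w_0=w_{n+1}=0,
\]
and let $U$ be the maximum. By homogeneity, each of the two sums equals $2U$ at the maximizer. By convex duality, $2U$ is the minimum of $\sum_{i=0}^nz_i^2$ subject to $|z_i-z_{i-1}-g_i|\le\theta$. Write $\theta(g_1+\dots+g_i)=B_{i\theta^2}$. Then $c_n^2:=2\theta^2\Eb U/(n+1)$ is the mean square distance from $B$ to the $1$-Lipschitz functions on a grid of mesh $\theta^2$ in $[0,n\theta^2]$. Taking $n\theta^2$ large and then the mesh small makes $c_n$ arbitrarily close to $\cs$.

The map $g\mapsto w$ is odd, Lipschitz and piecewise affine. Almost everywhere, its Jacobian is the inverse of the discrete Dirichlet Laplacian on the support of $w$, extended by zero. The maximum principle gives $0\le\partial_jw_i\le\partial_iw_i$. Gaussian integration by parts then yields $0\le\Eb[w_ig_j]\le\Eb[w_ig_i]$.

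Now average over shifts: $\bar w_b=n^{-1}\sum_{i=1}^nw_i(g_{b-i+1},\dots,g_{b-i+n})$. With $a=\Eb[\bar w_0g_0]$, we have $0\le\Eb[\bar w_0g_j]\le a$ for all $j$. The triangle and Cauchy--Schwarz inequalities give
\[
a-\theta\,\Eb|\bar w_0|\ge\frac{2\Eb U}n,\qquad \|\bar w_1-\bar w_0\|_{L^2}\le\frac{\sqrt{2(n+1)\Eb U}}n .
\]
Hence $\theta\Eb|\bar w_0|+(c_n/\theta)\|\bar w_1-\bar w_0\|_{L^2}\le a$. Let $\phi_0$ be the Hermite expansion of $\bar w_0/a$, truncated at a high degree. Truncation preserves the mean and the linear coefficients.
\end{proof}

The next lemma splits a sequence $\xi=(\xi_t)_{t\in\mathbb Z}$ into a bounded part and the increments of a small process. Fix an integer $n$ and $\alpha_0,\eps>0$. On the window $\{a,\dots,a+n\}$ put
\[
\bar\xi^a=\frac1n\sum_{s=a+1}^{a+n}\xi_s,\qquad b^a_t=\sum_{s=a+1}^t(\xi_s-\bar\xi^a).
\]
Let $f^a$ be the Euclidean projection of $b^a$ onto the sequences that vanish at both ends of the window and have increments bounded by $(1+\eps)\alpha_0$. Extend $b^a-f^a$ by zero, and define $z(\xi)=n^{-1}\sum_a(b^a-f^a)$.

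\begin{lemma}\label{lem:split}
The map $z$ is odd, $z_t$ depends only on $\xi_{t-n+1},\dots,\xi_{t+n}$, and
\begin{equation}\label{split}
\Big|\xi_t-(z_t-z_{t-1})-\frac1n\sum_{a=t-n}^{t-1}\bar\xi^a\Big|\le(1+\eps)\alpha_0 .
\end{equation}
Moreover:
\begin{enumerate}[(i)]
\item $|z_t(\xi)-z_t(\xi')|\le8\max_{j\le t+n}|\sum_{s=t-n+1}^j(\xi_s-\xi'_s)|$.
\item If the $\xi_t$ are independent $\mathcal N(0,\nu)$, $\alpha_0\to0$ and $n\alpha_0^2\to\infty$, then $\|z_t\|_{L^2}\le(\cs+o(1))\nu/\alpha_0$, uniformly for $\nu$ in a compact subset of $(0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first assertions follow from the definition, since each increment belongs to $n$ windows.

For (i) it suffices to show that the projection is nonexpansive in the supremum norm. Let $f,f'$ be the projections of $b,b'$, and put $h=(f-f'-\|b-b'\|_\infty)_+$. Both $f-h$ and $f'+h$ are feasible. Adding the two variational inequalities gives $\|h\|^2\le\langle(f-f')-(b-b'),h\rangle\le0$. So $h=0$, and the claim follows by symmetry.

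For (ii), Jensen's inequality and stationarity give $\Eb z_t^2\le n^{-1}\Eb\|b^0-f^0\|^2$. Measure time in units of $\nu/\alpha_0^2$ and space in units of $\nu/\alpha_0$. Then $b^0$ samples the bridge $b_x=B_x-xB_L/L$ on a grid whose mesh tends to zero, and $L=n\alpha_0^2/\nu\to\infty$. Let $f$ attain the minimum in \eqref{cstar}. If $|B_L|\le\eps L$, clip $f(x)-xB_L/L$ to $[-h(x),h(x)]$, where $h(x)=\min(x,L-x)$. The result is feasible, and its distance to $b_x$ is at most $|B_x-f(x)|+(|b_x|-h(x))_+$. Since $\Var b_x\le h(x)$, we have $\Eb\int(|b|-h)_+^2=O(1)$. If $|B_L|>\eps L$, use the zero function, at an expected cost of at most $L^2\Pb(|B_L|>\eps L)=o(1)$. The expected squared distance per unit time is thus at most $\cs^2+o(1)$. Passing to the grid changes its square root by $o(1)$.
\end{proof}

\subsection{Matrix Lemmas}

Assumptions \ref{as1} and \ref{as2} are in force, and we treat both losses together. In \emph{Case D} let $A_t=\Theta^*_t$. In \emph{Case G} the $\Sigma_t$ have unit diagonal, $A_t=I_p$, and we redefine $\nu_{uv,t}=\overline\nu=1$. Put
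\[
Y_t=A_tX_t,\qquad M_t=A_t\Sigma_t,\qquad \Xi_t=\Sym(Y_tX_t^\top)-M_t .
\]
Thus $\Xi_t$ is the gradient of the $t$-th loss at $\Theta^*_t$. Its entries are centered and uniformly sub-exponential. By Wick's formula, $\Var\Xi_{uv,t}$ equals $\nu_{uv,t}+\frac12(\mathbf 1_{u=v}+\Theta^*_{uv,t}\Sigma_{uv,t})$ in Case D and $1+\Sigma_{uv,t}^2$ in Case G. Let $r_{uv,t}$ be the sum of the absolute values of the four covariances between $(X_{u,t},Y_{u,t})$ and $(X_{v,t},Y_{v,t})$. The bounds on the spectra give
\begin{equation}\label{facts}
\Var\Xi_{uv,t}\ge\tfrac12,\qquad\sum_{u,v}|\Var\Xi_{uv,t}-\nu_{uv,t}|\le Cp,\qquad\sum_{u,v}r_{uv,t}^2\le Cp .
\end{equation}
We also use a standard consequence of a net argument: a matrix formed from at most $p$ of the columns $X_t$, or of the columns $Y_t$, has spectral norm at most $C\sqrt p$ with probability at least $1-e^{-p}$.

\begin{lemma}[Directions in $\Kc$]\label{lem:dir}
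Let $J$ be an interval of dates with $\alpha^2|J|\to\infty$, contained in one regime in Case D. On $J$ the quantities $A=A_t$, $\nu_{uv}=\nu_{uv,t}$ and $\sigma=\tr\Sigma_t/p$ are constant. Put
\[
H=\tfrac12(\sigma A+I_p),\qquad \nu=\frac{\tr H}p=\frac1{p^2}\sum_{u,v}\nu_{uv}.
\]
Let $\gamma>0$ satisfy $\limsup\alpha\beta/(\cs\nu p)<\gamma^2$. Then there is a random path $(D_t)_{t\in J}$ with $D_t\succeq0$ and $D_tX_t=0$ such that
\[
\Pen(D-H)\le\gamma\nu p|J|\quad\text{w.h.p.},\qquad\sum_{t\in J}\|D_t-H\|_F=O_p(|J|/\alpha).
\]
\end{lemma}

\begin{proof}
Choose $\gamma_0<\gamma$ with $\alpha\beta\le\gamma_0^2\cs\nu p$ for large $T$, and apply Lemma~\ref{lem:poly} with $\gamma_0(1+\eps)<\gamma$. Cut $J$ into blocks of length $k=\lfloor\gamma_0^2\theta^2\nu/\alpha^2\rfloor$. Then $k\to\infty$, $k=o(p)$ and $k=o(|J|)$. To avoid end effects, extend the sample on both sides of $J$ by auxiliary independent copies of one of its observations. The path will be constant on each block $b$, and we write $D_b$ for its value.

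\emph{Step 1: an entrywise construction.} Let $\xi_{uv,t}=\Xi_{uv,t}/(\Var\Xi_{uv,t})^{1/2}$. In the Hermite expansion of $\phi_b$, replace each monic Hermite polynomial $\mathrm{He}_j(g_{b'})$ by
\[
k^{-j/2}\sum_{t_1,\dots,t_j\text{ distinct in block }b'}\xi_{uv,t_1}\cdots\xi_{uv,t_j},
\]
and call the result $\phi_{uv,b}$. The first two power sums of the variables $\xi_{uv,t}/\sqrt k$ in a block converge to $g_{b'}$ in law and to $1$, and the higher ones tend to zero. By Newton's identities, the displayed sums converge jointly in law to $\mathrm{He}_j(g_{b'})$; see also \cite{RV}. The convergence is uniform in $u,v,b'$, because all moments are uniformly bounded. Sums of different degrees are orthogonal, and the one of degree $j$ has second moment at most $j!$. Consequently, uniformly,
\[
\Eb|\phi_{uv,b}|\to\Eb|\phi_0|,\qquad\Eb\phi_{uv,b}^2\le C,\qquad\|\phi_{uv,b+1}-\phi_{uv,b}\|_{L^2}\le\|\phi_1-\phi_0\|_{L^2}.
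\]
Define $W_{uv,b}=p^{-1}\sqrt{k\nu_{uv}}\,\phi_{uv,b}$, so that $\Eb\|W_b\|_F^2\le Ck$. By Jensen's inequality and \eqref{scalar}, the expected penalty of the path $W$ per date is at most
\[
\alpha p\sqrt{k\nu}\,(\Eb|\phi_0|+o(1))+\beta\sqrt{\nu/k}\,\|\phi_1-\phi_0\|_{L^2}\le\gamma_0(1+\eps+o(1))\nu p .
\]
The contributions of the blocks, divided by $kp$, have bounded second moments and a bounded range of dependence. Their number diverges, so Chebyshev's inequality gives $\Pen(W)\le\gamma_0(1+\eps+o_p(1))\nu p|J|$.

It remains to construct $D_b\succeq0$, annihilating the observations of block $b$, such that
\begin{equation}\label{goal}
\Eb\|D_b-(H-W_b)\|_F=o(\sqrt k)\quad\text{uniformly in }b.
\end{equation}
Indeed, such a correction changes the expected penalty per date by at most $(\alpha p+2\beta/k)\,o(\sqrt k)=o(p)$. It also gives $\Eb\|D_b-H\|_F=O(1/\alpha)$.

Fix $b$, and let $\mathbf X$ be the $p\times n$ matrix of the $n=(2q+1)k$ observations in blocks $b-q,\dots,b+q$. Let $\Lambda$ be the diagonal matrix equal to $a_i$ on block $b+i$, and put
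\[
L=p^{-1}\Sym(A\mathbf X\Lambda\mathbf X^\top).
\]
The terms of degree one in $W_b$ differ from $L$ through the centering, which has Frobenius norm $O(k/\sqrt p)$, and through the normalization, whose effect has mean square $O(k/p)$ by \eqref{facts}. Both are $o(\sqrt k)$. In \eqref{goal} we may therefore replace $W_b$ by $L+N$, where $N$ collects the terms of degree at least two.

\emph{Step 2: the nonlinear part satisfies $\Eb\tr N^4=o(k)$.} It suffices to treat a homogeneous part of degree $j\ge2$. Its entries are
\[
p^{-1}k^{(1-j)/2}\sqrt{\nu_{uv}}\sum_{|S|=j}a_S\prod_{t\in S}\xi_{uv,t},
\]
with bounded coefficients $a_S$. Expand the trace of the fourth power over indices $u_1,\dots,u_4$ and sets of dates $S_1,\dots,S_4$, one for each edge of the four-cycle. Each expectation factorizes over dates into bounded factors. It vanishes unless every date that occurs lies in at least two sets, which leaves $O(k^{2j})$ quadruples of sets.

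The $O(k^j)$ quadruples with four equal sets contribute $O(k^{2-j})=O(1)$. In any other quadruple, at least two dates lie in some but not all of the sets. For such a date $t$, some vertex of the four-cycle meets exactly one of the edges whose set contains $t$. Wick's formula must pair the Gaussian variable at that vertex with one at another vertex, and the centering terms are also covariances between two vertices. So the factor of date $t$ is at most $C\sum_{i<i'}r_{u_iu_{i'},t}$ in absolute value. By \eqref{facts} and Cauchy--Schwarz, the product of two such factors sums to $O(p^3)$ over $u_1,\dots,u_4$. These quadruples contribute $O(k^2/p)$. Thus $\Eb\tr N^4=O(1+k^2/p)=o(k)$.

\emph{Step 3: the linear part.} Let $\delta=(k/p)^{1/4}$. Bernstein's inequality on a net of the unit sphere of $\mathbb R^n$ shows that
\begin{equation}\label{gram}
\|\mathbf X^\top\mathbf X/(\sigma p)-I_n\|_s\le\delta,\qquad\|\mathbf X^\top A\mathbf X/p-I_n\|_s\le\delta,
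\end{equation}
except with probability $O(e^{-c\sqrt p})$. On the exceptional event put $D_b=0$; this contributes $o(1)$ to \eqref{goal}. Assume \eqref{gram} from now on. As $\|\Lambda\|_s\le1$, every vector $x$ satisfies
\[
x^\top Lx\le p^{-1}\|\mathbf X^\top Ax\|\,\|\mathbf X^\top x\|\le(1+\delta)\sqrt{\sigma x^\top Ax}\,\|x\|\le(1+\delta)x^\top Hx .
\]
Hence $G=H-L/(1+\delta)\succeq0$, and $\|G-(H-L)\|_F\le C\delta\sqrt k$.

Next, \eqref{gram} gives $\|L\mathbf X-H\mathbf X\Lambda\|_s\le C\delta\sqrt p$. Let $\Pi$ be the orthogonal projector onto the span of the observations of block $b$. Since $a_0=1$ and all singular values of $\mathbf X$ exceed $c\sqrt p$, we obtain $\|G\Pi\|_F\le C\delta\sqrt k$.

Let $E$ be the span of the columns of $\mathbf X$ and $A\mathbf X$. Let $Q$ be the orthogonal projector onto $(E+H^{-1}E)^\perp$, a space of codimension at most $4n$. The matrix $H^{-1/2}LH^{-1/2}/(1+\delta)$ is at most $I_p$ and has its range in $H^{-1/2}E$. It is therefore at most the projector onto that space. As $H\succeq I_p/2$,
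\[
x^\top Gx\ge\min_{y\in E}\|H^{1/2}(x-H^{-1}y)\|^2\ge\tfrac12\|Qx\|^2,\qquad\text{that is,}\quad G\succeq Q/2 .
\]

\emph{Step 4: the correction.} Obtain $N'$ from $QNQ$ by setting to zero its eigenvalues above $1/2$. Then $N'\preceq Q/2\preceq G$ and $N'\Pi=0$. H\"older's inequality for Schatten norms gives
\[
\|N-N'\|_F\le2\|N(I_p-Q)\|_F+\|QNQ-N'\|_F\le2(4n\tr N^4)^{1/4}+2(\tr N^4)^{1/2}.
\]
By Step 2 this has expectation $o(\sqrt k)$. The matrix $D_b=(I_p-\Pi)(G-N')(I_p-\Pi)$ is positive semi-definite, annihilates block $b$, and is within $2\|G\Pi\|_F=o(\sqrt k)$ of $G-N'$. This proves \eqref{goal}.
\end{proof}

\begin{lemma}[Absorption of the noise]\label{lem:cert}
Suppose that $\liminf\alpha\beta/(\cs\overline\nu p)>1$. There are a constant $\rho<1$, an integer $n=O(\ell/\alpha^2)$ and a number $\delta_T=O(\alpha+n/T)$ such that, with $\Jc=\{n+1,\dots,T-n\}$, w.h.p.\ every positive semi-definite path satisfies
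\begin{equation}\label{cert}
(1-\delta_T)\sum_{t=1}^T\langle M_t,\Theta_t\rangle\le\sum_{t\in\Jc}Y_t^\top\Theta_tX_t+\rho\Pen(\Theta).
\end{equation}
\end{lemma}

\begin{proof}
Choose $\eps>0$ and $\rho<1$ such that $\alpha_0=\rho\alpha/(1+2\eps)$ satisfies $(1+\eps)\cs\overline\nu p/\alpha_0\le\rho\beta$ for large $T$. Let $n=\lceil C_1\ell/\alpha^2\rceil$, so that $n=o(p)$ and $n=o(T)$. Put $\Xi'_t=\Xi_t$ on $\Jc$ and $\Xi'_t=0$ at all other integers. If $C_1$ is large, Bernstein's inequality shows that w.h.p.\ every average of an entry of $\Xi'$ over $n$ consecutive dates is at most $\eps\alpha_0$ in absolute value.

Let $\nu_{uv}=\max_t\nu_{uv,t}$. Let $\zeta_{uv,t}$ be auxiliary independent centered normal variables with variances $(\nu_{uv}-\Var\Xi'_{uv,t})_+$. With the map of Lemma~\ref{lem:split}, define
\[
Z_{uv,t}=\Eb_\zeta\,z_t(\Xi'_{uv}+\zeta_{uv}).
\]
Then $Z_0=Z_T=0$, because at these dates $z_t$ is an odd function of $\zeta$ alone. Averaging \eqref{split} over $\zeta$ shows that w.h.p.
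\begin{equation}\label{entry}
|\Xi'_{uv,t}-Z_{uv,t}+Z_{uv,t-1}|\le\rho\alpha\qquad\text{for all }u,v,t.
\end{equation}

We now bound $Z_t$ in mean square, using Sakhanenko's theorem \cite{Sak}: independent centered variables $\xi_s$ can be coupled with independent centered normal variables $\xi'_s$ of the same variances so that $\Eb\max_j|\sum_{s\le j}(\xi_s-\xi'_s)|^4\le C\sum_s\Eb\xi_s^4$. Apply it to the $2n$ variables $\Xi'_{uv,s}+\zeta_{uv,s}$ that determine $z_t$. Each resulting normal variable can be written as an $\mathcal N(0,\nu_{uv})$ variable plus an independent one of variance $e_{uv,s}=(\Var\Xi'_{uv,s}-\nu_{uv})_+$. Lemma~\ref{lem:split} and the inequalities of Jensen and Doob give
\[
\|Z_{uv,t}\|_{L^2}\le(\cs+o(1))\frac{\nu_{uv}}{\alpha_0}+Cn^{1/4}+C\Big(\sum_{|s-t|\le n}e_{uv,s}\Big)^{1/2}.
\]
Here $n^{1/4}=o(1/\alpha)$ because $\alpha^2\ell\to0$. Also $\sum_{u,v}e_{uv,s}\le Cp$ by \eqref{facts}, and $\sqrt{np}=o(p/\alpha)$. Therefore $(\Eb\|Z_t\|_F^2)^{1/2}\le(\cs+o(1))\overline\nu p/\alpha_0$, uniformly in $t$.

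To pass to the maximum over $t$, view $Z_t$ as a function of the standard normal vectors $\Sigma_s^{-1/2}X_s$, $|s-t|\le n$. Consider the set where the two matrices with columns $X_s$ and $Y_s$ have spectral norm at most $C\sqrt p$. It has probability at least $1-2e^{-p}$. On it, each partial sum of the $\Xi'_s$ is $C\sqrt p$-Lipschitz in Frobenius norm. The residual of a convex projection is nonexpansive, so $\|Z_t\|_F$ is $C\sqrt{np}$-Lipschitz on this set. A Lipschitz extension of it stays within $C\sqrt{np\ell}=o(p/\alpha)$ of its mean with probability $1-o(1/T)$, by Gaussian concentration. Combined with the mean square bound and $Te^{-p}\to0$, this gives w.h.p.
\begin{equation}\label{Zmax}
\max_t\|Z_t\|_F\le(1+\eps/2)\cs\overline\nu p/\alpha_0 .
\end{equation}

Let $\Theta$ be positive semi-definite. Its diagonal entries are nonnegative, so \eqref{entry} and summation by parts yield
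\[
\sum_{t\in\Jc}\big(\langle M_t,\Theta_t\rangle-Y_t^\top\Theta_tX_t\big)=-\sum_{t=1}^T\langle\Xi'_t,\Theta_t\rangle\le\rho\alpha\big(\|\Theta\|_{1,\mathrm{off}}+\Tr(\Theta)\big)+\max_t\|Z_t\|_F\TV(\Theta).
\]
For the $2n$ remaining dates, $\langle M_t,\Theta_t\rangle\le C\tr\Theta_t\le C(\Tr(\Theta)/T+\sqrt p\TV(\Theta))$. Since $n\sqrt p=o(p/\alpha)$, the total coefficient of $\TV(\Theta)$ is at most $\rho\beta$ by \eqref{Zmax}. Finally $\Tr(\Theta)\le C\sum_t\langle M_t,\Theta_t\rangle$, and \eqref{cert} follows.
\end{proof}

\begin{lemma}\label{lem:re}
W.h.p.\ every path $\Delta$ satisfies
\[
\sum_t\|\Delta_t\|_*\le C\Big(Tp\sum_t\|\Delta_tX_t\|^2\Big)^{1/2}+C\alpha\|\Delta\|_{1,\mathrm{off}}+C\sqrt\ell\,\frac p\alpha\TV(\Delta).
\]
\end{lemma}

\begin{proof}
Cut the dates into blocks $\mathcal B$ with lengths between $n$ and $2n$, where $n=\lceil\ell/\alpha^2\rceil$. Put $\Gamma=|\mathcal B|^{-1}\sum_{s\in\mathcal B}(X_sX_s^\top-\Sigma_s)$ and $j=\lfloor c/\alpha^2\rfloor$. For small $c$, Bernstein's inequality and a net argument show that w.h.p.\ $|x^\top\Gamma x|\le\underline\mu/54$ for all blocks and all $2j$-sparse unit vectors $x$. By \cite[Lemma 12]{LW}, such a bound implies $|x^\top\Gamma x|\le\frac12\underline\mu(\|x\|^2+\|x\|_1^2/j)$ for all $x$. Hence
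\[
\|x\|\le C\Big(\frac1n\sum_{s\in\mathcal B}(x^\top X_s)^2\Big)^{1/2}+C\alpha\|x\|_1 .
\]
Sum this over the columns of $\Delta_t$, for $t\in\mathcal B$. The diagonal part of the last term is absorbed by the left side, as $\alpha\to0$. The nuclear norm is at most the sum of the column norms, so
\[
\|\Delta_t\|_*\le C\Big(\frac pn\sum_{s\in\mathcal B}\|\Delta_tX_s\|^2\Big)^{1/2}+C\alpha\sum_{u\ne v}|\Delta_{uv,t}| .
\]
W.h.p.\ the data matrix of every block has spectral norm at most $C\sqrt p$. Writing $\Delta_t-\Delta_s$ as a sum of increments and using Minkowski's inequality,
\[
\Big(\sum_{s\in\mathcal B}\|\Delta_tX_s\|^2\Big)^{1/2}\le\Big(\sum_{s\in\mathcal B}\|\Delta_sX_s\|^2\Big)^{1/2}+C\sqrt p\,\TV(\Delta|_{\mathcal B}).
\]
Summing over $t$ and applying Cauchy--Schwarz over the blocks gives the result.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem \ref{thmD}}

We work in Case D, where $M_t=I_p$.

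\noindent\textbf{\emph{Proof of point (i).}} By monotonicity it suffices to take $\beta=(1-\eps)\cs\underline\nu p/\alpha$. Fix $\gamma\in(\sqrt{1-\eps},1)$, and let $J$ be a regime attaining the maximum that defines $\underline\nu$. The hypotheses give $\alpha^2|J|\to\infty$. Take $D$ from Lemma~\ref{lem:dir} and extend it by zero, so that $D\in\Kc$. Since $\alpha\sqrt p\to\infty$,
\[
\Tr(D)=\underline\nu p|J|+O_p(\sqrt p\,|J|/\alpha)=(1+o_p(1))\underline\nu p|J| .
\]
On the other hand, w.h.p.
\[
\Pen(D)\le\gamma\underline\nu p|J|+C\alpha dp|J|+C\beta\sqrt p\,\mathbf 1_{m^*>0}=(\gamma+o(1))\underline\nu p|J| .
\]
Thus w.h.p.\ $F_D(xD)=x(\Pen(D)-\Tr(D))\to-\infty$ as $x\to\infty$.

\noindent\textbf{\emph{Proof of point (ii).}} Apply Lemma~\ref{lem:cert} with $\beta=(1+\eps)\cs\overline\nu p/\alpha$. On its event, \eqref{cert} also holds for all larger $\beta$. Put $y_t=\mathbf 1_{t\in\Jc}Y_t/(1-\delta_T)$. Dividing \eqref{cert} by $1-\delta_T$ and completing the square gives, for large $T$,
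\begin{equation}\label{basic}
F_D(\Theta)\ge\frac12\sum_t\|\Theta_tX_t-y_t\|^2-\frac12\sum_t\|y_t\|^2+\frac{1-\rho}2\Pen(\Theta).
\end{equation}
On a sublevel set of $F_D$, the vectors $\Theta_tX_t$ and the penalty are therefore bounded. By \eqref{cert}, so is $\Tr(\Theta)$. The sublevel sets are compact, and a minimizer exists.

\noindent\textbf{\emph{Proof of point (iii).}} We have $\sum_t\|Y_t\|^2=\Tr(\Theta^*)+O_p(\sqrt{Tp})$ and $\Pen(\Theta^*)\le CTp\,\Ec_T$. Both $\delta_T$ and $(Tp)^{-1/2}$ are $O(\Ec_T)$, because $d\ge1/\overline\mu$. Hence
\[
F_D(\Theta^*)+\frac12\sum_t\|y_t\|^2\le(1+C\delta_T)\sum_t\|Y_t\|^2-\Tr(\Theta^*)+\Pen(\Theta^*)=O_p(Tp\,\Ec_T).
\]
Also $\sum_t\|y_t-Y_t\|^2=O_p(np+\delta_T^2Tp)=O_p(Tp\,\Ec_T)$. Let $\Delta=\widehat\Theta-\Theta^*$. From $F_D(\widehat\Theta)\le F_D(\Theta^*)$ and \eqref{basic},
\[
\sum_t\|\Delta_tX_t\|^2+\Pen(\Delta)=O_p(Tp\,\Ec_T),
\]
with a bound that depends neither on $\beta$ in the stated range nor on the minimizer. Since $p/\alpha\le C\beta$, Lemma~\ref{lem:re} gives the rate. The last assertion of the theorem follows from (i), (ii) and Proposition~\ref{prop}-(i), as the direction found in (i) shows that $\beta_c\ge(1-\eps)\cs\underline\nu p/\alpha$. \qed

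\subsection{Proof of Theorem \ref{thmG}}

We work in Case G, where $M_t=\Sigma_t$, $H=I_p$ and $\nu=1$.

\noindent\textbf{\emph{Proof of point (i).}} Fix $\gamma_+>\gamma$ and take $D$ from Lemma~\ref{lem:dir}, with $J=\{1,\dots,T\}$ and $\gamma_+$ in place of $\gamma$. Then w.h.p.\ $\Pen(D)=\Pen(D-I_p)\le\gamma_+Tp$. The right derivative of $F_G(\widetilde\Theta+xD)$ at $x=0$ is nonnegative and $D_tX_t=0$, so
\[
\sum_t\langle\widetilde\Theta_t^{-1},D_t\rangle\le\gamma_+Tp .
\]
Expanding $\|\widetilde\Theta_t^{-1/2}D_t^{1/2}-\gamma_+\widetilde\Theta_t^{1/2}\Sigma_t\|_F^2\ge0$ gives
\[
\gamma_+^2\tr(\Sigma_t\widetilde\Theta_t\Sigma_t)\ge2\gamma_+\tr(D_t^{1/2}\Sigma_t)-\langle\widetilde\Theta_t^{-1},D_t\rangle .
\]
Since $\|D_t^{1/2}-I_p\|_F\le\|D_t-I_p\|_F$, we have $\sum_t\tr(D_t^{1/2}\Sigma_t)=Tp+O_p(T\sqrt p/\alpha)=(1+o_p(1))Tp$. Summing over $t$ gives the lower bound $1/\gamma_+-o_p(1)$, and $\gamma_+>\gamma$ was arbitrary. The bound on the error follows from $|\tr(\Sigma_t\Delta\Sigma_t)|\le\overline\mu^2\|\Delta\|_*$.

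\noindent\textbf{\emph{Proof of point (ii).}} Let $0<\gamma_-<\gamma$ with $\gamma_-\le1$. Apply Lemma~\ref{lem:cert} with weights $(\alpha/\gamma_-,\beta/\gamma_-)$ and multiply \eqref{cert} by $\gamma_-$. With $\tau=\gamma_-(1-\delta_T)$, we obtain w.h.p.
\[
F_G(\Theta)\ge\sum_t\big[\tau\langle\Sigma_t,\Theta_t\rangle-\log\det\Theta_t\big]
\]
for every positive definite path. Let $\varphi(x)=x-1-\log x$, and let $\bar\varphi$ be its average over the $Tp$ eigenvalues of the matrices $\tau\Sigma_t^{1/2}\widetilde\Theta_t\Sigma_t^{1/2}$. For any positive definite path $\Theta^\circ$, optimality of $\widetilde\Theta$ gives
\begin{equation}\label{stein}
\bar\varphi\le\frac1{Tp}\Big(F_G(\Theta^\circ)-\sum_t\log\det\Sigma_t\Big)-1-\log\tau .
\end{equation}
As $|x-1|\le C(\sqrt{\varphi(x)}+\varphi(x))$, we also have $\err(\tau\widetilde\Theta)\le C(\sqrt{\bar\varphi}+\bar\varphi)$.

With $\Theta^\circ=\Theta^*$, inequality \eqref{stein} reads $\bar\varphi\le-\log\gamma_-+O_p(\Ec_T)$. If $\gamma>1$, take $\gamma_-=1$ to get the stated rate. If $\gamma=1$, let $\gamma_-$ increase to $1$.

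\noindent\textbf{\emph{Proof of point (iii).}} Inequality \eqref{stein} holds for every $\gamma$. Use it with $\Theta^\circ_t=(D_t+\eps I_p)/\gamma$, where $D$ is the path from (i) and $\eps>0$. For $x\ge0$ we have $-\log(x+\eps)\le|x-1|/\eps$, and $\sum_t\|D_t-I_p\|_*=o_p(Tp)$. Hence
\[
\frac{F_G(\Theta^\circ)}{Tp}\le\log\gamma+\frac{\eps+\gamma_+}\gamma+o_p(1),\qquad\bar\varphi\le\log\frac\gamma{\gamma_-}+\frac{\eps+\gamma_+-\gamma}\gamma+o_p(1).
\]
Letting $\eps\to0$ and $\gamma_\pm\to\gamma$ proves the claim. \qed

\subsection{Proof of Proposition \ref{prop}}

\noindent\textbf{\emph{Proof of point (i).}} The recession function of the constrained criterion equals $\Pen(D)-\Tr(D)$ on $\Kc$ and $+\infty$ elsewhere. If $\beta<\beta_c(\alpha)$, it takes a negative value, and $F_D$ is unbounded from below. If $\beta>\beta_c(\alpha)$, it is positive at every $D\in\Kc$ with $\TV(D)>0$, and nonnegative at constant paths. By \cite[Theorem 27.2]{Rock}, a minimizer exists unless some nonzero constant $D\in\Kc$ has $\Tr(D)=\alpha\|D\|_{1,\mathrm{off}}$. In that case $\beta_c(\alpha')=\infty$ for all $\alpha'<\alpha$ while $\beta_c(\alpha)<\infty$, which can happen for only one $\alpha$.

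\noindent\textbf{\emph{Proof of point (ii).}} Let $k=\lfloor\min(p,\alpha^{-2})/4\rfloor\ge\min(p,\alpha^{-2})/8$. Cut the dates into blocks of length $k$, the last possibly shorter. On each block put $D_t=I_p-\Pi$, where $\Pi$ is an orthogonal projector of rank $k$ whose range contains the observations of the block. Then $D\in\Kc$ and
\[
\Tr(D)=T(p-k),\qquad\|D\|_{1,\mathrm{off}}\le Tp\sqrt k,\qquad\TV(D)\le(T/k)\sqrt{2k}.
\]
So $\beta_c(\alpha)\ge\sqrt{k/2}\,(p-k-\alpha p\sqrt k)\ge\sqrt{k/2}\,p/4$, which gives the bound.

\noindent\textbf{\emph{Proof of point (iii).}} We may assume $\widehat\Theta\ne0$. Differentiating $F_D(x\widehat\Theta)$ at $x=1$ gives $\Pen(\widehat\Theta)\le\Tr(\widehat\Theta)$. The hypothesis then forces $\alpha\le1/2$. By (i) and (ii), $\beta\ge p/8$, and the claim follows.

\noindent\textbf{\emph{Proof of point (iv).}} Cut the dates into blocks $\mathcal B$ with lengths between $C_0p$ and $2C_0p$. For a large integer $C_0$, each block satisfies
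\[
\tfrac12\underline\mu|\mathcal B|I_p\preceq\sum_{s\in\mathcal B}X_sX_s^\top\preceq2\overline\mu|\mathcal B|I_p
\]
with probability at least $1-e^{-p}$. Every partial sum within the block then has Frobenius norm at most $2\overline\mu|\mathcal B|\sqrt p$. For $D\in\Kc$ and $t\in\mathcal B$, summation by parts gives
\[
\tfrac12\underline\mu|\mathcal B|\tr D_t\le\sum_{s\in\mathcal B}X_s^\top(D_t-D_s)X_s\le2\overline\mu|\mathcal B|\sqrt p\,\TV(D|_{\mathcal B}).
\]
Thus $\Tr(D)\le8C_0(\overline\mu/\underline\mu)p^{3/2}\TV(D)$. When $\beta$ exceeds this coefficient, the recession function is positive away from zero, and a minimizer exists. \qed

\subsection{Proof of Corollary \ref{cor}}

By Theorem~\ref{thmD}-(i),(ii), w.h.p.\ $\widehat\beta$ lies in the range of Theorem~\ref{thmD}-(iii) for a small $\eps$ and a large $K$. This gives existence and the error bound.

Replacing $\widehat\Theta$ by $\Theta^*$ changes the filter by at most $T\err(\widehat\Theta)/r=o_p(\eta)$, uniformly in $t$. At $\Theta^*$, the filter is at least $\eta$ at each change point, and it vanishes at distance $r$ or more from all of them. So w.h.p.\ every change point is collected, and every collected date is at distance less than $r$ from a change point. As $\Imin\ge4r$, the groups correspond one to one to the change points. \qed

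\end{appendices}

\end{document}
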